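# Sharp Error Rates for Covariate Regularized Community Detection in Sparse Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the semidefinite program of Yan and Sarkar, which clusters a sparse network by adding a kernel matrix of node covariates to the adjacency matrix. Their error bound decays polynomially in the signal strength. We bound the error of the same program, from above and below, by the margins of an oracle that classifies each node knowing all other labels. The result allows bounded degrees, unequal clusters and arbitrary covariate distributions. It gives exponentially small error for sub-gaussian covariates, and the exact error exponent for Gaussian ones. For any fixed number of balanced clusters with Gaussian covariates of unknown centers, the program attains the minimax rate $e^{-I}/\sqrt{1+I}$ up to a constant factor, where $I$ is the sum of the Chernoff informations of the two sources. This last guarantee also holds against a monotone adversary.

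## 1 Introduction

The nodes of a network often carry covariates, and the edges and the covariates may distinguish different pairs of communities. Yan and Sarkar (2016) combine the two sources in one semidefinite program (SDP). Following Guédon and Vershynin (2016), they bound its error by a ratio of noise to separation. When the degrees and the separation are of order $s$, this bound is at least of order $s^{-1/2}$.

Better guarantees have since been proved for SDPs that use a single source. Fei and Chen (2019) and Giraud and Verzelen (2018) obtain error $e^{-cs}$ with an unspecified constant $c$. For two equal communities with Chernoff information $I$, Fei and Chen (2020) obtain $e^{-I+O(\sqrt I)}$. Guo, Fang and Lu (2026) find the error exponent for logarithmically many equal communities. Esmaeili, Saad and Nosratinia (2021) do combine an SDP with side information, but they assume its distribution is known and study exact recovery.

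With covariates, optimal error exponents have been reached by other algorithms: a spectral method for two communities (Abbe, Fan and Wang, 2022), and iterative refinement in symmetric models (Braun, Tyagi and Biernacki, 2022). These bounds have the form $e^{-(1-o(1))I}$. Without covariates, Zhou and Li (2020) identify the polynomial prefactor, and Liu and Moitra (2022) attain the exponent robustly. At fixed parameters, belief propagation attains the exact Bayes accuracy in several symmetric models (Yu and Polyanskiy, 2022; Gu and Polyanskiy, 2023). For two communities without covariates, it can be made robust to a small fraction of corrupted edges (Hopkins et al., 2026).

In this paper we leave the Yan–Sarkar program unchanged and prove three results about it.

1. Its error is at most a constant times the hinge loss of an oracle classifier, plus a term for nodes of very high degree. There is a companion lower bound (Theorem 1).
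2. For Gaussian covariates we compute its exact error exponent as a function of the tuning parameters. Cluster sizes, edge probabilities and variances may all be unequal (Theorem 2).
3. For balanced clusters its error is within a constant *factor* of the best possible, from bounded to polynomially growing degrees (Theorem 3). To our knowledge, no polynomial-time method was known to achieve this over the same range of degrees and covariate centers, even without an adversary.

Section 2 gives the model and the program, and Section 3 the results. The proofs are in the appendix.

## 2 Problem Setup

The $n$ nodes are divided into $r\ge2$ clusters $C_1,\dots,C_r$ of sizes $m_k=n\pi_k$. Node $i$ has label $z_i$. All edges and covariates are independent, with

$$\text{(Graph Model)}\qquad P(A_{ij}=1)=a_{z_iz_j}/n\quad(i<j),\qquad A_{ji}=A_{ij},\quad A_{ii}=0,$$

$$\text{(Covariate Model)}\qquad Y_i\sim P_{z_i}.$$

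The distributions $P_k$ are arbitrary. The kernel matrix is $K_{ij}=\kappa(Y_i,Y_j)$, where $\kappa(y,y')=\langle\phi(y),\phi(y')\rangle$ and $\phi$ maps into the unit ball of a separable Hilbert space. The main example is the Gaussian kernel $\kappa(y,y')=e^{-\eta\|y-y'\|^2}$ on $\mathbb R^d$.

### 2.1 Optimization Framework

Fix $0<\pi_*\le\pi_{\min}=\min_k\pi_k$ and $\lambda_0\ge0$. Put $m_*=n\pi_*$ and $M=A+\lambda_0K/n$. The estimator, built on the relaxation of Peng and Wei (2007), is any

$$X_M\in\arg\max_{X\in\mathcal F}\langle M,X\rangle,\qquad \mathcal F=\{X\succeq0,\ 0\le X_{ij}\le 1/m_*,\ X\mathbf 1=\mathbf 1,\ \operatorname{tr}X=r\}.$$

Its target is $(X_0)_{ij}=1\{z_i=z_j\}/m_{z_i}$. Spectral clustering of $X$ mislabels at most $64\max_km_k\cdot\|X-X_0\|_F^2$ nodes (Yan and Sarkar, 2016, Theorem 2). Our upper bounds therefore also bound the misclassified fraction.

**Notation.** Positive constants $c,C,C',\dots$ depend only on $\pi_*$ unless we say otherwise, and $\asymp$ means equality up to such constants. Note that $r\le1/\pi_*$. We write $\|\cdot\|$ for vector and operator norms and $\deg_i$ for the degree of $i$. The number of neighbors of $i$ in $C_\ell$ is $N_{i\ell}$.

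| Notation | Definition | Explanation |
|---|---|---|
| $a_*$ | $\max(1,\max_{k,\ell}a_{k\ell})$ | Degree scale |
| $\phi_k,\ \Sigma_k$ | Mean and covariance of $\phi(Y)$ under $P_k$ | Feature moments |
| $\gamma^K_{k\ell}$ | $\frac{\lambda_0}{2}\lVert\phi_k-\phi_\ell\rVert^2$ | Covariate separation |
| $\gamma_{k\ell}$ | $\frac{a_{kk}+a_{\ell\ell}}2-a_{k\ell}+\gamma^K_{k\ell}$ | Separation of a pair |
| $\gamma$ | $\min_{k\ne\ell}\gamma_{k\ell}$, assumed positive | Separation |
| $\chi$ | $\max(1,\max_{k\ne\ell}\gamma^K_{k\ell}/\gamma_{k\ell})$ | Equals 1 if the graph is weakly assortative |
| $\rho_K$ | $\lambda_0(\max_k\lVert\Sigma_k\rVert+\sqrt{\log n/n})$ | Kernel noise |
| $\rho$ | $\sqrt{a_*}+\chi\rho_K$ | Total noise |

## 3 Main Results

An oracle that knows the parameters and the other labels can assign node $i$ to the cluster with the largest score

$$s_{i\ell}=\frac{N_{i\ell}}{\pi_\ell}-\frac{a_{\ell\ell}}2+\lambda_0\Big(\langle\phi(Y_i),\phi_\ell\rangle-\frac{\|\phi_\ell\|^2}2\Big).$$

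Its margins are $\delta_{i\ell}=s_{iz_i}-s_{i\ell}$ and $\delta_i=\min_{\ell\ne z_i}\delta_{i\ell}$. For $i\in C_k$ and $\ell\ne k$, the margin $\delta_{i\ell}$ is a sum of independent terms, and its mean is $\gamma_{k\ell}-a_{kk}/m_k$.

*Main theorem (informal): If $\gamma$ exceeds a constant multiple of $\rho$, then the error of the SDP behaves like that of this oracle with its decision threshold moved by $O(\rho)$.*

We begin with a deterministic lemma. For a symmetric matrix $M$, define the empirical quantities

$$\hat q_{k\ell}=\frac n{m_km_\ell}\sum_{i\in C_k,\,j\in C_\ell}M_{ij},\qquad \hat s_{i\ell}=\frac n{m_\ell}\sum_{j\in C_\ell}M_{ij}-\frac{\hat q_{\ell\ell}}2,\qquad\hat\delta_{i\ell}=\hat s_{iz_i}-\hat s_{i\ell},$$

$$\hat\gamma_{k\ell}=\frac{\hat q_{kk}+\hat q_{\ell\ell}}2-\hat q_{k\ell},\qquad\hat\gamma=\min_{k\ne\ell}\hat\gamma_{k\ell},\qquad V=\max_{k\ne\ell}\frac1{\hat\gamma_{k\ell}}\sum_{i\in C_k}(\hat\delta_{i\ell}-\hat\gamma_{k\ell})^2 .$$

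Let $\Pi=\mathrm{Id}-X_0$. For $X\in\mathcal F$ and a set of nodes $G$, put

$$X^\perp=\Pi X\Pi,\qquad\tau=\operatorname{tr}X^\perp,\qquad u_i=\sum_{j:\,z_j\ne z_i}X_{ij},\qquad S=\sum_iu_i,\qquad S_G=\sum_{i,j\in G:\,z_i\ne z_j}X_{ij}.$$

**Lemma 1.** *Let $0<t\le\hat\gamma/4$. Every $X\in\mathcal F$ satisfies $\|X-X_0\|_F^2\le2\tau\le2S/m_*$ and*

$$n\langle M,X_0-X\rangle\ge tS-2\sum_iu_i\max_{\ell\ne z_i}(t-\hat\delta_{i\ell})_+-2rV\tau-n\langle M,X^\perp\rangle.\tag{1}$$

*If also $V\le m_*\hat\gamma$, and $\hat\delta_{i\ell}\ge\hat\gamma_{z_i\ell}/2$ for all $i\in G$ and $\ell\ne z_i$, then $\hat\gamma S_G/100$ may be added to the right side.*

**Remark 1.** The level $t$ can be far smaller than $\hat\gamma$, which is why no constant is lost in the exponent. The proof adapts the rank-one dual certificate used for exact recovery (Iguchi et al., 2017; Perry and Wein, 2017), applying it to truncated margins. Isolating $X^\perp$ and trimming high degrees in the analysis follow Fei and Chen (2019) and Giraud and Verzelen (2018).

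For $\theta,D>0$, define the hinge loss and the high-degree term

$$h_i=(1-\delta_i/\theta)_+,\qquad H(D)=\sum_i\deg_i^2\,1\{\deg_i>D\}.$$

**Theorem 1.** *There are constants $c_\star,C_\star$ with the following property. Let $C_\star\rho\le\theta\le\gamma/4$ and $H=H(c_\star\theta^2)$. With probability at least $1-Cn^{-10}$, both statements below hold.*

*(a) Every $X\in\mathcal F$ satisfies*

$$\|X-X_0\|_F^2\le\frac Cn\Big(\sum_ih_i+H\Big)+\frac C\theta\langle M,X_0-X\rangle_+ .$$

*The last term is zero for $X=X_M$.*

*(b) Let $T=\#\{i:\delta_i\le-\theta\}$. If $\pi_*\le\pi_{\min}/2$ and $T>H$, then every maximizer satisfies*

$$\|X_M-X_0\|_F^2\ge\frac{c\,T^2}{n\sum_ih_i^2}.$$

The high-degree term is small: $EH/n\le8e^{-c\theta^2}$, by (3) below. If the parameters are fixed and $n\to\infty$, the averages in (a) concentrate around their means by Lemma 3.

The assumption $\gamma>0$ cannot be dropped. For the noiseless input with entries $(a_{z_iz_j}+\lambda_0\langle\phi_{z_i},\phi_{z_j}\rangle)/n$, identity (5) below gives $n\langle M,X_0-X\rangle=\sum_{i,j}\gamma_{z_iz_j}X_{ij}$. If $\gamma_{k\ell}\le0$, exchanging nodes between $C_k$ and $C_\ell$ therefore costs nothing.

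**Remark 2 (Comparison with prior work).** For bounded degrees, Theorem 1 of Yan and Sarkar bounds the error by a constant times

$$\mathcal B=\frac{\sqrt{a_*}+\lambda_0\big(\pi_0+\sum_k(1-f_k^{\rm in})\big)}{\gamma_{\rm YS}},\qquad\gamma_{\rm YS}=\min_k\Big(a_{kk}-\max_{\ell\ne k}a_{k\ell}+\lambda_0(f_k^{\rm in}-f_k^{\rm out})\Big).$$

Here $f_k^{\rm in}$ and $f_k^{\rm out}$ are worst-case kernel values within and across clusters, over covariates near their centers. The quantity $\pi_0\ge c\sqrt{\log n/n}$ bounds the mass of the other covariates.

Taking expectations gives $\gamma\ge\gamma_{\rm YS}-C\lambda_0\pi_0$ and $\|\Sigma_k\|\le1-\|\phi_k\|^2\le1-f^{\rm in}_k+C\pi_0$. So when $\chi=1$ and $\mathcal B$ is below a small constant, $\rho/\gamma\le C\mathcal B$, and our theorem applies with $\theta=\gamma/4$. Second moments alone then give

$$Eh_i\le C\max_{\ell\ne z_i}\frac{\operatorname{Var}\delta_{i\ell}}{\gamma\,\gamma_{z_i\ell}}\le C\rho/\gamma,$$

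which recovers their bound up to a constant. The results below use the tails of the margins instead.

### 3.1 Result on Sub-gaussian Covariates

We first specialize to the covariate model of Yan and Sarkar.

**Proposition 1.** *Let $Y_i=\mu_{z_i}+W_i\in\mathbb R^d$, where $W_i$ is centered with sub-gaussian norm at most $\psi$. Use the Gaussian kernel, and put $v=\chi\lambda_0\eta\psi^2$. If $\gamma\ge C(\sqrt{a_*}+vd+\chi\lambda_0\sqrt{\log n/n})$, then*

$$E\|X_M-X_0\|_F^2\le C\exp\Big(-c\min\Big\{\frac{\gamma^2}{a_*},\ \gamma,\ \frac\gamma v\Big\}\Big)+Cn^{-10}.$$

The two separations are added pair by pair. Thus some clusters may share a center, while others share their edge probabilities.

### 3.2 Result on the Error Exponent

Fix the proportions $\pi_k$, centers $\mu_k\in\mathbb R^d$, and numbers $\alpha_{k\ell},\sigma_k,\eta>0$ and $\lambda\ge0$. Let $s=s_n\to\infty$, arbitrarily slowly, with $s=O(\log n)$. Use the Gaussian kernel, and take

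$$a_{k\ell}=s\alpha_{k\ell},\qquad P_k=N(\mu_k,\sigma_k^2\,\mathrm{Id}/s),\qquad\lambda_0=s\lambda.$$

Write $\Psi(x,\alpha)=x\log(x/\alpha)-x+\alpha$. For $x,x'\ge0$ and $y\in\mathbb R^d$, let

$$g_{k\ell}(x,x',y)=x-x'-\frac{\alpha_{kk}-\alpha_{\ell\ell}}2+\lambda\big(\kappa(y,\mu_k)-\kappa(y,\mu_\ell)\big),$$

$$J=\min_{k\ne\ell}\ \inf_{g_{k\ell}(x,x',y)\le0}\Big\{\pi_k\Psi(x,\alpha_{kk})+\pi_\ell\Psi(x',\alpha_{k\ell})+\frac{\|y-\mu_k\|^2}{2\sigma_k^2}\Big\}.$$

**Theorem 2.** *Fix $\pi_*\le\pi_{\min}/2$. Suppose that $\frac{\alpha_{kk}+\alpha_{\ell\ell}}2-\alpha_{k\ell}+\lambda(1-\kappa(\mu_k,\mu_\ell))>0$ for all $k\ne\ell$. Then $J>0$. If $\limsup Js/\log n<1$, then*

$$\|X_M-X_0\|_F^2=e^{-(J+o_P(1))s}.$$

*If $\liminf Js/\log n>1$, then $X_0$ is the unique maximizer with probability tending to one.*

**Remark 3 (Comparison with prior work).** The sharp SDP exponents of Fei and Chen (2020) and Guo, Fang and Lu (2026) concern equal clusters, two edge probabilities and no covariates. Like the latter authors, we obtain the lower bound from a feasible matrix with a larger objective than $X_0$. Because Theorem 2 is two-sided, it compares the actual matrix errors of different tunings $(\lambda,\eta)$.

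### 3.3 Analysis of Balanced Clusters

Now let $m_k=m=n/r$ and $\pi_*=1/r$. Let $a_{kk}=a$ and $a_{k\ell}=b$ for $k\ne\ell$, with $0<b<a\le Rb$. Let $P_k=N(\mu_k,\sigma^2\mathrm{Id})$ on $\mathbb R^d$, with arbitrary centers at distances $d_{k\ell}=\|\mu_k-\mu_\ell\|$. Constants now depend only on $r$ and $R$. Define

$$I_{k\ell}=\frac{(\sqrt a-\sqrt b)^2}r+\frac{d_{k\ell}^2}{8\sigma^2},\qquad I=\min_{k\ne\ell}I_{k\ell},\qquad\mathcal R=\frac{e^{-I}}{\sqrt{1+I}}.$$

Assume that $\Gamma:=1+a+d+\max_{k,\ell}d_{k\ell}^2/\sigma^2\le n^{1/6}$. Use the Gaussian kernel with

$$n^{-1/3}\le\eta\sigma^2\le\Gamma^{-2},\qquad\lambda_0=\frac r{2\eta\sigma^2L},\qquad L=\log\frac{a(n-b)}{b(n-a)}.\tag{2}$$

A *monotone adversary* sees the data and the labels. It may then add any edges within clusters and delete any edges between clusters.

**Theorem 3.** *(a) Let $\hat X$ be any solution of the SDP tuned by (2), possibly after a monotone adversary has changed the graph. Then*

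$$E\|\hat X-X_0\|_F^2\le C\mathcal R+Cn^{-10},\qquad P(\hat X\ne X_0)\le Cn\mathcal R+Cn^{-10}.$$

*(b) Let the labeling be uniform among balanced labelings, with no adversary, and suppose $n\mathcal R\ge C$. With probability at least $1/2$, any estimator misclassifies at least $cn\mathcal R$ nodes under every relabeling of the clusters, even if it knows all parameters. It recovers the partition with probability at most $C/(n\mathcal R)$.*

So the minimax misclassification rate is of order $\mathcal R$ whenever $n\mathcal R\ge C$, and the SDP attains it. The exact recovery transition lies at $I=\log n-\frac12\log\log n+O(1)$, both for the SDP and for the best estimator.

**Remark 4 (Comparison with prior work).** Bounds of the form $e^{-(1-o(1))I}$ or $e^{-I+O(\sqrt I)}$ can exceed $\mathcal R$ by an unbounded factor. To remove it, we show that the graph noise is much smaller on the nodes of low margin, and that the extra term in Lemma 1 pays for the other nodes. The closest argument is the Schur complement analysis of Guo, Fang and Lu (2026), which gives exponents at polylogarithmic degree. We handle the dependence between the low-margin set and the graph by a form of the standard graph-splitting device, used only in the proof.

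## 4 Discussion

The covariate regularized SDP has exponentially small error, and in the balanced Gaussian model it is rate optimal without any refinement step.

Several limits remain. Our constants are not explicit, and they depend on the smallest cluster proportion. The tuning (2) does not require the locations of the centers, but it does use $\sigma^2L$. Outside the balanced model, the scores $s_{i\ell}$ are generally not log-likelihoods, and we do not claim that $J$ is the best exponent among all algorithms. Finally, our proofs use the constraint $X_{ij}\le1/m_*$, which Yan and Sarkar keep in their theorem and omit in their experiments.

## References

- Abbe, E., Fan, J. and Wang, K. (2022). An $\ell_p$ theory of PCA and spectral clustering. *Ann. Statist.*
- Braun, G., Tyagi, H. and Biernacki, C. (2022). An iterative clustering algorithm for the contextual stochastic block model with optimality guarantees. *ICML.*
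- Esmaeili, M., Saad, H. and Nosratinia, A. (2021). Semidefinite programming for community detection with side information. arXiv:2105.02816.
- Fei, Y. and Chen, Y. (2019). Exponential error rates of SDP for block models: beyond Grothendieck's inequality. *IEEE Trans. Inform. Theory.*
- Fei, Y. and Chen, Y. (2020). Achieving the Bayes error rate in synchronization and block models by SDP, robustly. *IEEE Trans. Inform. Theory.*
- Finner, H. (1992). A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.*
- Giraud, C. and Verzelen, N. (2018). Partial recovery bounds for clustering with the relaxed K-means. arXiv:1807.07547.
- Gu, Y. and Polyanskiy, Y. (2023). Uniqueness of BP fixed point for the Potts model and applications to community detection. arXiv:2303.14688.
- Guédon, O. and Vershynin, R. (2016). Community detection in sparse networks via Grothendieck's inequality. *Probab. Theory Related Fields.*
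- Guo, S., Fang, E. X. and Lu, J. (2026). Tightness and error exponents of SDP with logarithmically many communities. arXiv:2610.09303.
- Hopkins, S. B., Hua, Y., Mohanty, S., Rajaraman, A. and Steurer, D. (2026). Optimal robust community detection. arXiv:2611.25157.
- Hsu, D., Kakade, S. and Zhang, T. (2012). A tail inequality for quadratic forms of subgaussian random vectors. *Electron. Commun. Probab.*
- Iguchi, T., Mixon, D., Peterson, J. and Villar, S. (2017). Probably certifiably correct k-means clustering. *Math. Program.*
- Le, C. M., Levina, E. and Vershynin, R. (2017). Concentration and regularization of random graphs. *Random Structures Algorithms.*
- Liu, A. and Moitra, A. (2022). Minimax rates for robust community detection. *FOCS.*
- Peng, J. and Wei, Y. (2007). Approximating k-means-type clustering via semidefinite programming. *SIAM J. Optim.*
- Perry, A. and Wein, A. (2017). A semidefinite program for unbalanced multisection in the stochastic block model. arXiv:1507.05605.
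- Yan, B. and Sarkar, P. (2016). Covariate regularized community detection in sparse graphs. arXiv:1607.02675.
- Yu, Q. and Polyanskiy, Y. (2022). Ising model on locally tree-like graphs: uniqueness of solutions to cavity equations. arXiv:2211.15242.
- Zhou, Z. and Li, P. (2020). Non-asymptotic Chernoff lower bound and its application to community detection in stochastic block model. arXiv:1812.11269.

## A Background materials

Let $A_D$ be obtained from $A$ by deleting every edge at a node of degree above $D$, and put $\bar A_D=A_D-EA$.

**Lemma 2** (a case of Le, Levina and Vershynin, 2017, Theorem 2.1). *Consider a graph on $N$ nodes whose edges are independent with probabilities at most $D/N$, where $D\ge1$. With probability at least $1-N^{-15}$ the following holds: if at most $N/D$ nodes have degree above $D$, then $\|\bar A_D\|\le C\sqrt D$.*

**Lemma 3.** *Let $f_1,\dots,f_n$ be bounded functions of independent variables, with each variable entering at most two of the functions. Then $\operatorname{Var}\sum_if_i\le2\sum_i\operatorname{Var}f_i$. If $0\le f_i\le1$, then $P(\sum_i(f_i-Ef_i)>x)\le e^{-x^2/n}$ for $x>0$.*

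*Proof.* The inequality of Finner (1992) gives $E\prod_ie^{y(f_i-Ef_i)}\le\prod_i(Ee^{2y(f_i-Ef_i)})^{1/2}$. Expanding at $y=0$ proves the first claim. Hoeffding's lemma and a Chernoff bound prove the second. ∎

We use four further facts.

1. Since $Ee^{\deg_i}\le e^{2a_*}$ and $x^2\le8e^{x/2}$ for $x\ge0$,
$$EH(D)\le8n\,e^{2a_*-D/2}.\tag{3}$$
2. An average of $N$ independent centered Hilbert space vectors of norm at most $C$ has norm at most $C'\sqrt{\log n/N}$, with probability at least $1-n^{-11}$. This follows from its second moment and McDiarmid's inequality.
3. A centered vector $W\in\mathbb R^d$ of sub-gaussian norm at most $\psi$ satisfies $P(\|W\|>C\psi(\sqrt d+y))\le e^{-y^2}$ (Hsu, Kakade and Zhang, 2012).
4. For the Gaussian kernel, $\|\phi(y)-\phi(y')\|^2\le2\eta\|y-y'\|^2$. Hence, for $i\in C_k$, the covariate part of $\delta_{i\ell}$ is Lipschitz in $Y_i$, with squared constant at most
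$$2\eta\lambda_0^2\|\phi_k-\phi_\ell\|^2=4\eta\lambda_0\gamma^K_{k\ell}.\tag{4}$$

## B Proof of Lemma 1

A feasible $X$ is positive semidefinite and doubly stochastic. Its eigenvalues lie in $[0,1]$, so $\|X\|_F^2\le r$, as Yan and Sarkar observe. Therefore

$$\|X-X_0\|_F^2\le2(r-\langle X,X_0\rangle)=2\tau=2\sum_iu_i/m_{z_i}\le2S/m_* .$$

In particular, the error is always at most $2r$.

For $i\in C_k$ and $j\in C_\ell$, put $c_{ij}=\hat\delta_{i\ell}+\hat\delta_{jk}-\hat\gamma_{k\ell}$, which is zero when $k=\ell$. Then

$$n(M-\Pi M\Pi)_{ij}=n(MX_0+X_0M-X_0MX_0)_{ij}=\hat s_{i\ell}+\hat s_{jk}+\hat\gamma_{k\ell}=\hat s_{ik}+\hat s_{j\ell}-c_{ij}.$$

The rows and columns of $X_0-X$ sum to zero, so

$$n\langle M,X_0-X\rangle=\sum_{i,j}c_{ij}X_{ij}-n\langle M,X^\perp\rangle.\tag{5}$$

Fix $k\ne\ell$ and let $g=\hat\gamma_{k\ell}-t\ge\frac34\hat\gamma_{k\ell}$. The average of $\hat\delta_{i\ell}$ over $C_k$ is $\hat\gamma_{k\ell}$. So the numbers $p_i=(\hat\delta_{i\ell}-t)_+$ have average $\bar p\ge g$ over $C_k$. Put $x_i=p_i/\bar p$, and define $x'_j$ for $j\in C_\ell$ in the same way from $\hat\delta_{jk}$.

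With $\hat h_i=\max_{\ell'\ne z_i}(t-\hat\delta_{i\ell'})_+$, we have $\hat\delta_{i\ell}\ge t+gx_i-\hat h_i$, and similarly for $j$. Hence

$$c_{ij}\ge t-\hat h_i-\hat h_j+g(x_i+x'_j-1)=t-\hat h_i-\hat h_j+gx_ix'_j-g(x_i-1)(x'_j-1).\tag{6}$$

Extend $y=(x_i-1)_{i\in C_k}$ and $y'=(x'_j-1)_{j\in C_\ell}$ by zeros. Both vectors lie in the range of $\Pi$. A 1-Lipschitz map cannot increase an empirical variance, so $\|y\|^2$ and $\|y'\|^2$ are at most $V\hat\gamma_{k\ell}/g^2$. Let $\tau_k$ be the trace of the $k$th diagonal block of $X^\perp$. Since $X^\perp\succeq0$,

$$g\,y^TXy'=g\,y^TX^\perp y'\le g\|y\|\|y'\|\sqrt{\tau_k\tau_\ell}\le2V\sqrt{\tau_k\tau_\ell}.$$

Multiply (6) by $X_{ij}\ge0$ and sum over pairs in different clusters. Using $gx_ix_j'\ge0$ and $\sum_{k\ne\ell}\sqrt{\tau_k\tau_\ell}\le r\tau$, we obtain (1).

Under the additional assumptions, $\bar p\le\hat\gamma_{k\ell}+\sqrt{V\hat\gamma_{k\ell}/m_k}\le2\hat\gamma_{k\ell}$. Also $p_i\ge\hat\gamma_{k\ell}/4$ for $i\in G$. Thus $x_i,x'_j\ge1/8$ for $i,j\in G$, and the discarded term $gx_ix'_j$ is at least $\hat\gamma/100$. ∎

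## C Analysis for $X_M$

We may assume that $n$ exceeds a large constant. Put $\epsilon_n=1+\sqrt{a_*\log n/n}+\rho_K$, so that $\epsilon_n\le2\rho$.

**Lemma 4.** *Let $D\ge a_*$, and let $\gamma/\epsilon_n$ exceed a large constant. With probability at least $1-Cn^{-10}$, all the differences $|\hat\delta_{i\ell}-\delta_{i\ell}|$ and $|\hat\gamma_{k\ell}-\gamma_{k\ell}|$ are at most $C\epsilon_n$. On the same event, if $H(D)\le n$, then for all $X\in\mathcal F$,*

$$\|\bar A_D\|\le C\sqrt D,\qquad n|\langle M-\bar A_D,X^\perp\rangle|\le C\epsilon_nS+CH(D),\qquad V\le Cn\Big(\frac D\gamma+\chi\rho_K\Big).$$

*Proof.* Let $\hat\phi_k$ be the average of $\phi(Y_i)$ over $C_k$, and let $\hat a_{k\ell}$ be $n$ times the average entry of $A$ on $C_k\times C_\ell$. The empirical scores and separations are the population ones with $a_{k\ell},\phi_k$ replaced by $\hat a_{k\ell},\hat\phi_k$. With the stated probability, Bernstein's inequality and fact 2 give

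$$|\hat a_{k\ell}-a_{k\ell}|\le C\big(1+\sqrt{a_*\log n/n}\big),\qquad\|\hat\phi_k-\phi_k\|\le C\sqrt{\log n/n}.$$

This proves the first claim. Let $e_i=\phi(Y_i)-\phi_{z_i}$. Fact 2 in the Hilbert–Schmidt norm also gives

$$\lambda_0\Big\|\sum_ie_i\otimes e_i\Big\|\le Cn\rho_K.\tag{7}$$

Suppose $H(D)\le n$. Then at most $n/D$ nodes have degree above $D$, so Lemma 2 bounds $\|\bar A_D\|$.

Write $M-\bar A_D=(A-A_D)+EA+\lambda_0K/n$. The entries of $A-A_D$ are nonnegative with sum at most $2H(D)$, and $|X^\perp_{ij}|\le2/m_*$. The matrix $EA$ is block constant apart from its diagonal, so $\|\Pi(EA)\Pi\|\le1$. Finally, $\Pi K\Pi=\Pi(\langle e_i,e_j\rangle)_{i,j}\Pi$, so (7) gives $\lambda_0\|\Pi K\Pi\|/n\le C\rho_K$. Together with $n\tau\le CS$, these prove the second bound.

To bound $V$, note that $(\hat\delta_{i\ell}-\hat\gamma_{k\ell})_{i\in C_k}$ is a subvector of $n\Pi Mw$, where $w=\mathbf 1_{C_k}/m_k-\mathbf 1_{C_\ell}/m_\ell$. We bound the squared norm contributed by each part of $M$.

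- The part $\bar A_D$ contributes at most $CnD$.
- The part $EA$ contributes nothing, because $(EA)w$ is constant on clusters.
- If $f_i$ edges are deleted at node $i$, then $A-A_D$ contributes at most $C\sum_if_i^2$. Moreover $\sum_if_i^2\le H(D)+D\sum_{\deg_i>D}\deg_i\le2n$.
- By (7), the kernel contributes at most $Cn\rho_K\lambda_0\|\hat\phi_k-\hat\phi_\ell\|^2\le Cn\rho_K(\gamma^K_{k\ell}+\epsilon_n)\le Cn\chi\rho_K\gamma_{k\ell}$.

Dividing by $\hat\gamma_{k\ell}\ge\gamma_{k\ell}/2$ finishes the proof. ∎

*Proof of Theorem 1.* Take $D=c_\star\theta^2$. Choose $c_\star$ small and then $C_\star$ large, so that in particular $D\ge8a_*$. If $H>n$, part (a) is trivial and part (b) is vacuous. So assume $H\le n$, and work on the event of Lemma 4. Then $|\hat\delta_{i\ell}-\delta_{i\ell}|\le\theta/2$ and $\hat\gamma\ge2\theta$. For every $X\in\mathcal F$,

$$2rV\tau+n|\langle M,X^\perp\rangle|\le C(\sqrt D+D/\gamma+\rho)S+CH\le\theta S/8+CH.\tag{8}$$

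Lemma 1 with $t=\theta/2$ now gives

$$n\langle M,X_0-X\rangle\ge\frac\theta4S-2\theta\sum_ih_iu_i-CH.\tag{9}$$

Part (a) follows, because $u_i\le1$, $\theta\ge1$ and $\|X-X_0\|_F^2\le CS/n$.

For (b), choose $k\ne\ell$ and a set $\mathcal T\subset C_k$ on which $\delta_{i\ell}\le-\theta$, with $cT\le|\mathcal T|\le m_*$. Move $\mathcal T$ to $C_\ell$, and let $X_1$ be the clustering matrix of the new partition. It is feasible because $m_k\ge2m_*$, and its value of $S$ is at most $2|\mathcal T|$. Since $\hat\delta_{jk}$ averages to $\hat\gamma_{k\ell}$ over $C_\ell$,

$$\sum_{i,j}c_{ij}(X_1)_{ij}=\frac{2m_\ell}{m_\ell+|\mathcal T|}\sum_{i\in\mathcal T}\hat\delta_{i\ell}\le-\frac{\theta|\mathcal T|}2 .$$

By optimality, (5) and (8),

$$n\langle M,X_0-X_M\rangle\le n\langle M,X_0-X_1\rangle\le-\theta|\mathcal T|/4+CH.$$

Compare this with (9) for $X=X_M$. Since $H<T$ and $\theta\ge C_\star$, we get $\sum_ih_iu_i\ge cT$. Finally $\sum_iu_i^2\le n\|X_M-X_0\|_F^2$, so the Cauchy–Schwarz inequality gives (b). ∎

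## D Proof of Proposition 1

By fact 4, $\|\Sigma_k\|\le2\eta E\|W_i\|^2\le C\eta\psi^2d$ for $i\in C_k$. So $\theta=\gamma/4$ is allowed in Theorem 1. Let $\Xi$ be the minimum in the statement; the hypothesis gives $\Xi\ge1$.

By (4) and fact 3, the covariate part of $\delta_{i\ell}$ is within $C\sqrt{v\gamma_{k\ell}}(\sqrt d+y)$ of its mean, except with probability $e^{-y^2}$. The graph part has variance at most $Ca_*$ and summands bounded by $C$. Using Bernstein's inequality and $\gamma\ge Cvd$, we get for $x\ge\gamma_{k\ell}/2$

$$P(E\delta_{i\ell}-\delta_{i\ell}\ge x)\le e^{-c\min(x^2/a_*,\,x)}+e^{-cx^2/(v\gamma_{k\ell})}\le2e^{-cx\Xi/\gamma}.$$

Since $E\delta_{i\ell}-\theta\ge\gamma_{k\ell}/2$, integrating gives $Eh_i\le Ce^{-c\Xi}$. By (3), $EH/n\le8e^{-c\gamma^2}\le8e^{-c\Xi}$. Now apply Theorem 1(a), bounding the error by $2r$ on the exceptional event. ∎

## E Proof of Theorem 2

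Fact 4 gives $\|\phi_k-\phi(\mu_k)\|=O(s^{-1/2})$ and $\|\Sigma_k\|=O(1/s)$. Hence $\gamma/s$ has a positive limit and $\rho=O(\sqrt s)$. So for every small fixed $\varepsilon>0$, Theorem 1 eventually applies with $\theta=\varepsilon s$.

For $i\in C_k$, let $\xi=(N_{ik}/(s\pi_k),\,N_{i\ell}/(s\pi_\ell),\,Y_i)$. Then $\delta_{i\ell}/s=g_{k\ell}(\xi)+O(s^{-1/2})$ uniformly. By the Gärtner–Ellis theorem, $\xi$ satisfies a large deviation principle with speed $s$. Its rate function is the expression in braces in the definition of $J$. This function has compact level sets and vanishes only at $(\alpha_{kk},\alpha_{k\ell},\mu_k)$, where $g_{k\ell}>0$. Thus $J>0$.

The infimum of the rate function over $\{g_{k\ell}\le t\}$ is continuous at $t=0$. Right continuity follows from compactness of the level sets. Left continuity follows by slightly increasing $x'$ at a minimizer.

Consequently, given $\varepsilon'>0$, we can choose $\varepsilon$ such that eventually

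$$\max_iP(\delta_i\le\theta)\le e^{-(J-\varepsilon')s},\qquad ET\ge ne^{-(J+\varepsilon')s}.$$

Each moment of $h_i$ is bounded in $n$, so Hölder's inequality gives $Eh_i+Eh_i^2\le e^{-(J-2\varepsilon')s}$ eventually. By (3), $EH\le8ne^{-c\varepsilon^2s^2}$.

Suppose $\limsup Js/\log n<1$. Then $ET\to\infty$ for small $\varepsilon'$, and $\operatorname{Var}T\le2ET$ by Lemma 3. By the Chebyshev and Markov inequalities, with probability tending to one,

$$T\ge ET/2>H,\qquad\sum_i(h_i+h_i^2)+H\le ne^{-(J-3\varepsilon')s}.$$

Theorem 1 then places the error between $ce^{-(J+5\varepsilon')s}$ and $Ce^{-(J-3\varepsilon')s}$. As $\varepsilon'$ is arbitrary, the first claim follows.

Suppose $\liminf Js/\log n>1$. For small $\varepsilon'$, a union bound shows that $H$ and all the $h_i$ vanish with probability tending to one. Theorem 1(a) then forces $X_M=X_0$. ∎

## F Analysis of balanced clusters

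Rescale so that $\sigma=1$, and put $W_i=Y_i-\mu_{z_i}$ and $\theta_0=1/L$. We may assume that $n$ is large. Since $a\le Rb$ and $a\le n^{1/6}$,

$$L\asymp(a-b)/a,\qquad\theta_0\ge c,\qquad aL^2\asymp(\sqrt a-\sqrt b)^2.\tag{10}$$

For $i\in C_k$ and $\ell\ne k$, define

$$\Lambda_{i\ell}=L(N_{ik}-N_{i\ell})+\tfrac12\big(\|Y_i-\mu_\ell\|^2-\|Y_i-\mu_k\|^2\big).$$

The next estimate is a tilting argument of the kind used by Zhou and Li (2020).

**Lemma 5.** *For $x\ge0$, $E(x-\Lambda_{i\ell})_+\le Ce^{x/2}\mathcal R$. If $I_{k\ell}=I$, then $P(|\Lambda_{i\ell}|\le x_0)\ge c\mathcal R$ for some constant $x_0$.*

*Proof.* Let $p=a/n$, $q=b/n$ and $B=\sqrt{pq}+\sqrt{(1-p)(1-q)}$. We have $\log B=-\frac12(\sqrt p-\sqrt q)^2+O(p^2)$ and $np^2\le1$. Therefore

$$Ee^{-\Lambda_{i\ell}/2}=B^{2m-1}\sqrt{\frac{1-q}{1-p}}\;e^{-d_{k\ell}^2/8}\asymp e^{-I_{k\ell}}.$$

Tilt the distribution by $e^{-\Lambda_{i\ell}/2}$. All $2m-1$ edge variables become Bernoulli$(\sqrt{pq}/B)$, and the covariate term becomes $N(0,d_{k\ell}^2)$. So under the tilt, $\Lambda_{i\ell}$ has mean $O(1)$ and variance $\tilde v\asymp I_{k\ell}$.

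The edge summands are bounded by $L\le C$, and the Gaussian term splits into arbitrarily small independent pieces. By the Berry–Esseen theorem, the tilted distribution function is within $C/\sqrt{\tilde v}$ of the normal one with the same mean and variance. Hence every unit interval has tilted mass at most $C/\sqrt{1+I_{k\ell}}$.

For a large constant $x_0$, the interval $[-x_0,x_0]$ has tilted mass at least $c/\sqrt{1+I_{k\ell}}$. If $\tilde v\le x_0^2/16$, this follows from Chebyshev's inequality. Otherwise the normal mass is at least $cx_0/\sqrt{\tilde v}$, which dominates the Berry–Esseen error.

The original law has density $e^{y/2}Ee^{-\Lambda_{i\ell}/2}$ at $y$ with respect to the tilted law. This gives the second claim. Summing over the intervals $(x-j-1,x-j]$, $j\ge0$, gives the first. ∎

### F.1 Proof of Theorem 3(a)

The claims are trivial for bounded $I$. So assume $I\ge I_0$, where the constant $I_0$ is chosen last. Note that $I\le\Gamma\le n^{1/6}$.

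**Scales.** A Gaussian integral gives $\langle\phi_k,\phi_\ell\rangle=(1+4\eta)^{-d/2}e^{-\eta d_{k\ell}^2/(1+4\eta)}$. Since $\eta\Gamma\le1$, it follows that $\gamma^K_{k\ell}\asymp\theta_0d_{k\ell}^2$. The Gaussian Poincaré inequality and fact 4 give $\|\Sigma_k\|\le2\eta$. With (2) and (10), we obtain

$$\gamma_{k\ell}\asymp\theta_0I_{k\ell},\qquad a_*\le CI\theta_0^2,\qquad\chi=1,\qquad\epsilon_n\le C\theta_0.\tag{11}$$

Put $D=C'I\theta_0^2$, with $C'$ so large that $D\ge a_*$ and, by (3), $EH(D)\le8ne^{-2I}$. Let $\omega=e^{-2I}+n^{-12}$. Define the set of low-margin nodes

$$U=\{i:\ \delta_{i\ell}<\tfrac58\gamma_{z_i\ell}\text{ for some }\ell\ne z_i\}.$$

**Lemma 6.** *There is a random set $O$, containing all nodes of degree above $D$, such that $E|O|\le Cn\omega$ and the following holds. With probability at least $1-C\omega$, we have $|U|\le n/I$, and the principal submatrix of $A-EA$ on $U\setminus O$ has norm at most $C\theta_0$.*

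*Proof.* Number the nodes so that each cluster is an interval. Color the pair $\{i,j\}$ by $i+j$ modulo a constant $Q$, and split $A=\sum_\nu A^\nu$ by color. For $i\in C_k$, let

$$\zeta^\nu_{i\ell}=r\sum_{j\in C_k}(A^\nu-EA^\nu)_{ij}-r\sum_{j\in C_\ell}(A^\nu-EA^\nu)_{ij},$$

$$U_\nu=\{i:\ \delta_{i\ell}-\zeta^\nu_{i\ell}<\tfrac34\gamma_{z_i\ell}\text{ for some }\ell\ne z_i\}.$$

The set $U_\nu$ is independent of $A^\nu$. Let $O'$ be the set of nodes with $|\zeta^\nu_{i\ell}|>\gamma/8$ for some $\nu$ and $\ell$. Then $U\setminus O'\subset U_\nu$ for every $\nu$.

*The set $O'$ is small.* Each $\zeta^\nu_{i\ell}$ has at most $4m/Q$ nonzero summands. Take $x=24I/\gamma$, so that $x\le C/\theta_0\le C$. Then

$$\log Ee^{\pm x\zeta^\nu_{i\ell}}\le\frac{Ca}{Q\theta_0^2}\le\frac{CI}Q .$$

Fix $Q$ so that the right side is at most $I$. A Chernoff bound gives $P(i\in O')\le Ce^{-2I}$.

*The sets $U$ and $U_\nu$ are small.* Both $\delta_{i\ell}$ and $\delta_{i\ell}-\zeta_{i\ell}^\nu$ have mean at least $\frac78\gamma_{k\ell}$. Their graph parts have variance at most $C\theta_0\gamma$ and summands bounded by $C\theta_0$. By (4), their covariate part has squared Lipschitz constant at most $C\theta_0\gamma_{k\ell}$. Bernstein's inequality and Gaussian concentration show that a given node lies in $U$, or in a given $U_\nu$, with probability at most $e^{-cI}$.

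Let $\beta=e^{-cI}+n^{-1/3}$. By Lemma 3, all these sets have size at most $\beta n$, except with probability $Ce^{-n^{1/3}}$. Moreover

$$I\beta\le e^{-cI/2}+n^{-1/6}\le1/2.\tag{12}$$

*The noise on $U_\nu$ is small.* Condition on $U_\nu$, and suppose $|U_\nu|\le\beta n$. Put $D'=\lceil C''\theta_0^2\rceil$. Let $O_\nu$ be the set of nodes in $U_\nu$ with more than $D'$ neighbors in $U_\nu$ in the graph $A^\nu$. (If $|U_\nu|>\beta n$, put $O_\nu=\emptyset$.) For large $C''$, (11) and (12) show that a node of $U_\nu$ lies in $O_\nu$ with probability at most

$$(ea\beta/D')^{D'}\le(I\beta)^{D'}\le C\omega/D'.$$

Let $N=\lceil n/I\rceil\ge n^{5/6}$. By Markov's inequality, $|O_\nu|\le N/D'$ except with probability $C\omega$. Pad the graph induced by $A^\nu$ on $U_\nu$ with isolated nodes until it has $N$ nodes. Its edge probabilities are at most $a/n\le D'/N$. By Lemma 2, $A^\nu-EA^\nu$ has norm at most $C\sqrt{D'}\le C\theta_0$ on $U_\nu\setminus O_\nu$, except with probability $C\omega$.

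Let $O$ be the union of $O'$, all the $O_\nu$, and the nodes of degree above $D$. Restricting each color to $U\setminus O$ and summing over the $Q$ colors proves the lemma. ∎

**The hinge loss.** Let $\theta=t_0\theta_0$ for a constant $t_0\ge1$. All the $\|\phi_k\|$ are equal, and $0\le e^{-x}-1+x\le x^2/2$ for $x\ge0$. Expanding the kernel and using (2), we get

$$|\delta_{i\ell}-r\theta_0\Lambda_{i\ell}|\le C\lambda_0\eta^2(\|W_i\|^4+\Gamma^2)\le C\theta_0(1+\|W_i\|^4/\Gamma^2).$$

The right side is at most $C\theta_0$ outside an event of probability $e^{-6\Gamma}$. The same display gives $Eh_i^2\le C\Gamma^2$. By Lemma 5 and the Cauchy–Schwarz inequality,

$$Eh_i\le C_{t_0}\mathcal R+C\Gamma e^{-3\Gamma}\le C_{t_0}\mathcal R,\qquad P(h_i>0)\le C_{t_0}\mathcal R.\tag{13}$$

The second bound follows from the first, applied with $2t_0$ in place of $t_0$.

**The quadratic term.** Work on the event that Lemmas 4 and 6 hold and $H(D)\le n$. Its complement has probability at most $C(e^{-2I}+n^{-10})$. Let $F=U\setminus O$ and $G=U^c$. Put $w=\|\bar A_D\|\le C\theta_0\sqrt I$ and $\gamma_1=\gamma/(400r)$. By (11), $w^2/\gamma_1\le C\theta_0$ and $w\le\gamma_1$.

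On $F\times F$, the matrix $\bar A_D$ equals $A-EA$. So every vector $x$ satisfies

$$x^T\bar A_Dx\le C\theta_0\|x_F\|^2+2w\|x_F\|\|x_{F^c}\|+w\|x_{F^c}\|^2\le C\theta_0\|x\|^2+2\gamma_1\|x_{F^c}\|^2.$$

Since $X^\perp\succeq0$ and $n\tau=rS$, it follows that

$$n\langle\bar A_D,X^\perp\rangle\le C\theta_0S+\frac\gamma{200}\sum_{i\notin F}mX^\perp_{ii}.\tag{14}$$

The constraints $X_{ii}\le1/m$ and $\operatorname{tr}X=n/m$ force $X_{ii}=1/m$. Expanding $\Pi X\Pi$ then gives $mX^\perp_{ii}=2u_i-\bar u_{z_i}\le2$, where $\bar u_k$ is the average of the $u_i$ over $C_k$. We have $\sum_i\bar u_{z_i}=S$ and $\bar u_k\le S/m$. Also

$$2\sum_{i\in G}u_i-S=\sum_{i\in G}u_i-\sum_{i\in U}u_i=S_G-S_U\le S_G.$$

As $F^c\subset G\cup O$, we conclude that

$$\sum_{i\notin F}mX^\perp_{ii}\le S_G+\frac{|U|}mS+2|O|\le S_G+\frac rIS+2|O|.\tag{15}$$

**Conclusion.** Lemma 4 and (11) give $V\le Cn\theta_0$. Take $t_0$ large and then $I_0$ large. Then $|\hat\delta_{i\ell}-\delta_{i\ell}|\le\theta/2$ and $\hat\gamma\ge\gamma/2$, and the second part of Lemma 1 applies to $G$ with $t=\theta/2$. Its extra term $\hat\gamma S_G/100$ absorbs the term $\gamma S_G/200$ from (14) and (15). Bounding $M-\bar A_D$ by Lemma 4, we obtain

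$$n\langle M,X_0-X\rangle\ge\Big(\frac{t_0}2-C\Big)\theta_0S-2t_0\theta_0\sum_ih_i-CI\theta_0|O|-CH(D),$$

where $C$ does not depend on $t_0$ or $I_0$. Fix $t_0\ge4C$. Then every $X\in\mathcal F$ with $\langle M,X\rangle\ge\langle M,X_0\rangle$ satisfies

$$\|X-X_0\|_F^2\le\frac Cn\Big(\sum_ih_i+I|O|+H(D)\Big).\tag{16}$$

The entries of $X_0-X$ are nonnegative within clusters and nonpositive between them. So if a monotone adversary turns $M$ into $\tilde M$, then

$$\langle M,X_0-\hat X\rangle\le\langle\tilde M,X_0-\hat X\rangle\le0,$$

and (16) applies to $\hat X$. Taking expectations and using (13) gives

$$E\|\hat X-X_0\|_F^2\le C(\mathcal R+I\omega+n^{-10})\le C(\mathcal R+n^{-10}).$$

The right side of (16) vanishes when $O$ is empty and every $h_i$ is zero. This fails with probability at most $Cn(\mathcal R+\omega)$, which proves the second claim. ∎

### F.2 Proof of Theorem 3(b)

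By conditioning on its internal randomness, we may assume that the estimator $\hat z$ is a function of the data. Fix $k\ne\ell$ with $I_{k\ell}=I$. Call $i\in C_k$ *ambiguous* if $|\Lambda_{i\ell}|\le x_0$, and call $j\in C_\ell$ ambiguous if $|\Lambda_{jk}|\le x_0$. Let $N=cn\mathcal R$, with $c$ small. By Lemmas 5 and 3, each of the two clusters has at least $N$ ambiguous nodes, except with probability $C/N$.

Let $p_z$ be the density of the data under the labeling $z$. If $z'$ exchanges the labels of ambiguous nodes $i\in C_k$ and $j\in C_\ell$, then

$$p_{z'}/p_z=\exp(-\Lambda_{i\ell}-\Lambda_{jk}-2LA_{ij})\ge c.\tag{17}$$

Fix the data and $0\le\varepsilon\le1/2$. Let $\mathcal G$ be the set of balanced labelings $z$ with two properties:

- each of the two clusters has at least $N$ ambiguous nodes;
- some relabeling of $\hat z$ differs from $z$ at no more than $\varepsilon N$ nodes.

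Each $z\in\mathcal G$ admits at least $N^2/4$ exchanges of two ambiguous nodes at which this relabeling is correct. After such an exchange, $z'$ differs from the same relabeling at no more than $\varepsilon N+2$ nodes, and these include $i$ and $j$. So a given $z'$ arises from at most $r!(\varepsilon N+2)^2$ triples $(z,i,j)$. By (17),

$$cN^2\sum_{z\in\mathcal G}p_z\le r!\,(\varepsilon N+2)^2\sum_{z'}p_{z'}.$$

Integrating over the data gives $P(z\in\mathcal G)\le C(\varepsilon+2/N)^2$. Hence

$$P(\hat z\text{ makes at most }\varepsilon N\text{ errors})\le C(\varepsilon+2/N)^2+C/N.$$

A small constant $\varepsilon$ proves the first claim, and $\varepsilon=0$ proves the second. ∎
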